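# Linear Convergence of Nesterov's Accelerated Proximal Gradient Method under an Error Bound, with an Asymptotically Sharp Weak-Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F=f+g$, where $f$ is smooth with curvature between $\beta$ and $L$, and $g$ is $\rho$-weakly convex. Barik and Pattanaik obtained the rate $o(1/t^2)$ for Nesterov's accelerated proximal gradient method (NAPG$_\alpha$) when $\beta>\rho$ and $\alpha>3$. We weaken the hypothesis and strengthen the conclusion. Let the step size satisfy $\gamma L\le1$, $\gamma\beta<1$ and $\gamma\rho<1$, and put $\sigma=\gamma(\rho-\beta)/(1-\gamma\beta)$. Suppose that $\operatorname{dist}(0,\partial F(x))\ge\mu\|x-\zeta^*\|$ for all $x$, where $\zeta^*$ minimizes $F$. Then NAPG$_\alpha$ converges linearly for every $\alpha$ as soon as $\rho-\beta<\mu\sqrt{1-\sigma}$, although $F$ may be nonconvex. Conversely, if $\rho>\beta$ and $\mu\le(\rho-\beta)(1-\sqrt\sigma)$, the method, started at rest with positive momentum coefficients, can enter a cycle. The two bounds agree asymptotically as $\sigma\to0$. For strongly convex $F$ we determine the critical modulus up to absolute constants. The main tool is a Lyapunov function that combines the objective with a weighted dual objective.

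**Keywords.** *Nesterov accelerated gradient method, proximal gradient method, Lyapunov analysis, weakly convex function, error bound, linear convergence*

**MSC codes.** *90C26, 90C25, 65K05, 49M37*

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{P}$$

where $f$ is differentiable with curvature between $\beta$ and $L$, and $g$ is proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex. From arbitrary points $\zeta_0,\zeta_1$, the accelerated proximal gradient method computes

$$v_t=\zeta_t+\alpha_t(\zeta_t-\zeta_{t-1}),\qquad \zeta_{t+1}=\operatorname{Prox}_{\gamma g}\big(v_t-\gamma\nabla f(v_t)\big),\qquad t\ge1.\tag{NAPG}$$

The choice $\alpha_t=1-\alpha/t$ is called NAPG$_\alpha$. These coefficients use no growth or strong convexity constant.

For convex problems, the rate $\mathcal O(1/t^2)$ is due to Nesterov [16] and to Beck and Teboulle [8]. Attouch and Peypouquet [3] improved it to $o(1/t^2)$ for $\alpha>3$. Barik and Pattanaik [6, Theorem 9] obtained $o(1/t^2)$ for weakly convex $g$, assuming $\beta>\rho$, $\alpha>3$ and $\gamma<1/(L+\rho)$.

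For strongly convex $f$ and convex $g$, linear convergence was proved by Li, Shi and Yuan [13] and by Bao, Chen and Li [5]. Zhang and Yan [24] improved the factor of [13] in the smooth case, and Wang and Peypouquet [22] treated monotone and corrected variants. Up to moving a quadratic from $f$ to $g$, the setting of these papers is again $\beta>\rho$.

Less is known outside that setting. For convex problems with quadratic growth or an error bound, possibly with many minimizers, the rates in [4, 15] are polynomial. Local linear convergence is known under partial smoothness and nondegeneracy [14]. For nonconvex problems with an error bound, Wen, Chen and Pong [23] prove linear convergence when $\sup_t\alpha_t$ is below a threshold, which excludes $\alpha_t\to1$. Gupta and Wojtowytsch [11] allow limited negative curvature in smooth objectives, with momentum tuned to the problem.

We ask how far $\rho$ may exceed $\beta$ when $\alpha_t\to1$. Under a global error bound at the minimizer, the admissible excess turns out to be, to leading order, the error bound constant.

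### 1.1 Contribution

Assume $\gamma L\le1$, $\gamma\beta<1$ and $\gamma\rho<1$, and write

$$\sigma=\frac{\gamma(\rho-\beta)}{1-\gamma\beta}<1,\qquad \ell=\frac{\gamma(L-\beta)}{1-\gamma\beta}\in[0,1],\qquad q=\frac{\gamma\mu}{1-\gamma\beta}.\tag{1}$$

- **Linear convergence beyond $\beta>\rho$ (Theorem 6).** Suppose $\operatorname{dist}(0,\partial F(x))\ge\mu\|x-\zeta^*\|$ for all $x$, where $\zeta^*$ minimizes $F$, and $\rho-\beta<\mu\sqrt{1-\sigma}$. Then (NAPG) converges linearly, with an explicit factor, whenever $\alpha_t\to1$. This covers every case of [6, Theorem 9], the borderline case $\beta=\rho$, and a class of nonconvex objectives.
- **Asymptotic sharpness (Theorem 11).** If $\rho>\beta$ and $\mu\le(\rho-\beta)(1-\sqrt\sigma)$, the method cycles on a planar problem with this error bound. Hence the critical value of $\mu$ is $(\rho-\beta)(1+\mathcal O(\sqrt\sigma))$ as $\sigma\to0$.
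- **Strongly convex sums (Theorems 9 and 12).** Let $F$ be $\mu$-strongly convex, $\rho>\beta$, $\alpha_t\le1$ and $\alpha_t\to1$. Convergence is linear if $\mu>3\ell\min\{\rho-\beta,L-\beta\}$. It can fail if $\mu\le\frac1{100}\ell\min\{\rho-\beta,L-\beta\}$.

The counterexamples start at rest. One exists for each sequence with $\alpha_t\to1$ and $\alpha_t>0$ for $t\ge2$.

### 1.2 Paper organization

Section 2 builds the Lyapunov function and proves the main theorem. Section 3 transfers the rate to the iterates, the gradient mapping and the Ravine method. Section 4 treats strongly convex sums, and Section 5 constructs the cycles.

### 1.3 Basic definitions and preliminaries

**Definition 1.** *For $c\in\mathbb R$, a proper l.s.c. function $\varphi$ is $c$-weakly convex if $\varphi+\frac c2\|\cdot\|^2$ is convex. Its subdifferential is $\partial\varphi(x)=\partial(\varphi+\frac c2\|\cdot\|^2)(x)-cx$, which does not depend on the admissible $c$.*

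Our standing assumption, with real numbers $\beta\le L$ and $\rho$, is

$$(A)\quad\begin{cases}f\text{ is differentiable, and }f-\frac\beta2\|\cdot\|^2\text{ and }\frac L2\|\cdot\|^2-f\text{ are convex;}\\ g\text{ is proper, l.s.c. and }\rho\text{-weakly convex;}\\ F\text{ has a minimizer }\zeta^*;\\ \gamma>0,\quad\gamma L\le1,\quad\gamma\beta<1,\quad\gamma\rho<1.\end{cases}$$

Then $\partial F=\nabla f+\partial g$. The proximal gradient map and the gradient mapping are

$$P_\gamma(v)=\arg\min_z\Big\{g(z)+\langle\nabla f(v),z\rangle+\tfrac1{2\gamma}\|z-v\|^2\Big\},\qquad G_\gamma(v)=\tfrac1\gamma\big(v-P_\gamma(v)\big),$$

so that $\zeta_{t+1}=P_\gamma(v_t)$.

**Definition 2.** *The function $F$ satisfies the error bound with constant $\mu>0$ if*

$$\|\xi\|\ge\mu\|x-\zeta^*\|\quad\text{for all }x\text{ and all }\xi\in\partial F(x).\tag{EB}$$

A $\mu$-strongly convex function satisfies (EB). In particular, the hypotheses of [6] imply (A) and (EB) with $\mu=\beta-\rho$.

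**Lemma 1.** *Let $\Lambda=1/\gamma-\beta$, $\hat f=(f-\frac\beta2\|\cdot\|^2)/\Lambda$ and $\hat g=(g+\frac\beta2\|\cdot\|^2)/\Lambda$. Then (NAPG) for $(f,g)$ with step $\gamma$ coincides with (NAPG) for $(\hat f,\hat g)$ with step $1$. This invertible change replaces $F$ by $F/\Lambda$ and $(\beta,L,\rho,\mu)$ by $(0,\ell,\sigma,q)$.*

*Proof.* The function minimized in $P_\gamma(v)$ differs from $\Lambda\big[\hat g(z)+\langle\nabla\hat f(v),z\rangle+\frac12\|z-v\|^2\big]$ by a term independent of $z$. The remaining claims follow from (1). □

**All proofs below use this normalization.** Thus $\gamma=1$, $f$ is convex with $\ell$-Lipschitz gradient, and $g$ and $F$ are $\sigma$-weakly convex. After translating and subtracting constants, we also have $\zeta^*=0$ and $f(0)=g(0)=0$, so $F\ge0$. We write $\sigma_+=\max\{\sigma,0\}$.

The next implication is known (see [9]). We include a short proof.

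**Lemma 2.** *Under (A) and (EB), $F(x)\ge\frac q2\|x\|^2$ for all $x$.*

*Proof.* Fix $x$ and $0<q'<q$. The l.s.c. coercive function $z\mapsto F(z)+\frac{q'}2\big|\|z\|^2-\|x\|^2\big|$ has a minimizer $\bar x$. For all $z$,

$$F(z)\ge F(\bar x)-\tfrac{q'}2\big|\|z\|^2-\|\bar x\|^2\big|\ge F(\bar x)-q'\|\bar x\|\|z-\bar x\|-\tfrac{q'}2\|z-\bar x\|^2.$$

So $\bar x$ minimizes the convex function $F+\frac{\sigma_++q'}2\|\cdot-\bar x\|^2+q'\|\bar x\|\|\cdot-\bar x\|$. The sum rule gives $\xi\in\partial F(\bar x)$ with $\|\xi\|\le q'\|\bar x\|$, and (EB) forces $\bar x=0$. Comparing the values of the first function at $0$ and at $x$ gives $F(x)\ge\frac{q'}2\|x\|^2$. Let $q'\uparrow q$. □

## 2 Lyapunov analysis

Write $F=\Phi-H$, where

$$\Phi=\tfrac12\|\cdot\|^2+g,\qquad H=\tfrac12\|\cdot\|^2-f.$$

The function $\Phi$ is $(1-\sigma)$-strongly convex. The function $H$ is convex with $1$-Lipschitz gradient, so [17, Theorem 2.1.5] gives

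$$\tfrac12\|\nabla H(x)-\nabla H(y)\|^2\le H(x)-H(y)-\langle\nabla H(y),x-y\rangle\le\tfrac12\|x-y\|^2.\tag{2}$$

Set

$$d_t=\zeta_t-\zeta_{t-1},\qquad e_t=v_t-\zeta_t=\alpha_td_t,\qquad w_t=\nabla H(v_t),\qquad\xi_{t+1}=w_t-\nabla H(\zeta_{t+1}).$$

The proximal step means that $w_t\in\partial\Phi(\zeta_{t+1})$. Hence $\xi_{t+1}\in\partial F(\zeta_{t+1})$, and the convex conjugates satisfy

$$H^*(w_t)=\langle w_t,v_t\rangle-H(v_t),\qquad\Phi^*(w_t)=\langle w_t,\zeta_{t+1}\rangle-\Phi(\zeta_{t+1}).\tag{3}$$

For $\lambda\in(0,1]$ and $t\ge2$, define

$$\Psi_t=\lambda H^*(w_{t-1})-\Phi^*(w_{t-1}).$$

For $\lambda=1$ this is Toland's dual objective [21], which is classical in the analysis of the difference-of-convex algorithm [18]. Estimates like (4) below are used for that algorithm in [1, 19]. Combining weighted inequalities between consecutive iterates is also the principle behind [12]. Here the weight $\lambda<1$ is what allows $\sigma>0$.

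**Lemma 3.** *Under (A), for all $t\ge2$,*

$$F(\zeta_{t+1})+\tfrac{1-\sigma}2\|d_{t+1}\|^2+\tfrac12\|\xi_{t+1}\|^2\le F(\zeta_t)+\tfrac12\|e_t\|^2,\tag{4}$$

$$\Psi_{t+1}+\tfrac{1-\sigma}2\|d_{t+1}\|^2\le\Psi_t+\tfrac1{2\lambda}\|\lambda v_t-\zeta_t\|^2.\tag{5}$$

*Proof.* Strong convexity of $\Phi$ gives

$$\Phi(\zeta_{t+1})-\Phi(\zeta_t)\le\langle w_t,d_{t+1}\rangle-\tfrac{1-\sigma}2\|d_{t+1}\|^2.\tag{6}$$

The left inequality of (2) at $(\zeta_{t+1},v_t)$ and the right one at $(\zeta_t,v_t)$ give

$$H(\zeta_{t+1})-H(\zeta_t)\ge\langle w_t,d_{t+1}\rangle+\tfrac12\|\xi_{t+1}\|^2-\tfrac12\|e_t\|^2.$$

Subtracting this from (6) proves (4).

Let $\delta=w_t-w_{t-1}$. By (3) and the left inequality of (2) at $(v_t,v_{t-1})$,

$$H^*(w_t)-H^*(w_{t-1})\le\langle\delta,v_t\rangle-\tfrac12\|\delta\|^2.$$

By (3) and (6),

$$\Phi^*(w_t)-\Phi^*(w_{t-1})\ge\langle\delta,\zeta_t\rangle+\tfrac{1-\sigma}2\|d_{t+1}\|^2.$$

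Therefore

$$\Psi_{t+1}-\Psi_t+\tfrac{1-\sigma}2\|d_{t+1}\|^2\le\langle\delta,\lambda v_t-\zeta_t\rangle-\tfrac\lambda2\|\delta\|^2\le\tfrac1{2\lambda}\|\lambda v_t-\zeta_t\|^2.\qquad\square$$

We now assume (EB) and

$$\rho-\beta<\mu\sqrt{\frac{1-\gamma\rho}{1-\gamma\beta}},\qquad\text{that is,}\qquad\sigma<q\sqrt{1-\sigma}.\tag{7}$$

Let

$$\tau_*=\frac{2q}{q+\sqrt{q^2+4}}$$

be the positive root of $\tau^2=q^2(1-\tau)$. Condition (7) says that $\sigma_+<\tau_*$. Fix

$$\kappa=\tfrac12(\tau_*-\sigma_+),\qquad\tau=\tau_*-\kappa,\qquad\lambda=1-\tau.$$

Since $\lambda q^2\ge\tau_*^2\ge\tau\tau_*$, these constants satisfy

$$\sigma_+<\tau<\tau_*<\min\{1,q\},\qquad 1-\sigma\ge\lambda+\kappa,\qquad\frac{\tau^2}{\lambda q^2}\le1-\frac\kappa{\tau_*}.\tag{8}$$

We use a quadratic form with two expressions, which agree because $\lambda+\tau=1$:

$$\begin{aligned}Q(x,e)&=\tfrac12\|e\|^2+\tfrac1{2\lambda}\|\lambda e-\tau x\|^2+\tfrac\tau2\|x\|^2\\&=\lambda\|e\|^2+\tfrac\tau2\|x-e\|^2+\tfrac{\tau^2}{2\lambda}\|x\|^2.\end{aligned}\tag{9}$$

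The Lyapunov function and its dissipation are

$$\mathcal W_t(e)=F(\zeta_t)+\Psi_t+Q(\zeta_t,e)+\tfrac\kappa2\|e\|^2,\qquad S_t=\|d_{t+1}\|^2+\|e_t\|^2+\frac{\|\xi_{t+1}\|^2}{\tau_*}.$$

**Lemma 4.** *Under (A), (EB) and (7), $\mathcal W_{t+1}(d_{t+1})+\frac\kappa2S_t\le\mathcal W_t(e_t)$ for all $t\ge2$.*

*Proof.* Add (4) and (5), and add $\frac\tau2\|\zeta_t\|^2$ to both sides. Since $\lambda v_t-\zeta_t=\lambda e_t-\tau\zeta_t$ and $1-\sigma\ge\lambda+\kappa$, the first expression in (9) gives

$$F(\zeta_{t+1})+\Psi_{t+1}+(\lambda+\kappa)\|d_{t+1}\|^2+\tfrac\tau2\|\zeta_t\|^2+\tfrac12\|\xi_{t+1}\|^2\le F(\zeta_t)+\Psi_t+Q(\zeta_t,e_t).$$

By the second expression in (9),

$$\lambda\|d_{t+1}\|^2+\tfrac\tau2\|\zeta_t\|^2=Q(\zeta_{t+1},d_{t+1})-\tfrac{\tau^2}{2\lambda}\|\zeta_{t+1}\|^2.$$

By (EB) and (8),

$$\tfrac12\|\xi_{t+1}\|^2-\tfrac{\tau^2}{2\lambda}\|\zeta_{t+1}\|^2\ge\tfrac12\Big(1-\tfrac{\tau^2}{\lambda q^2}\Big)\|\xi_{t+1}\|^2\ge\tfrac\kappa{2\tau_*}\|\xi_{t+1}\|^2.$$

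Combine these three relations and add $\frac\kappa2\|e_t\|^2$ to both sides. □

**Lemma 5.** *Under (A), (EB) and (7), for all $t\ge2$ and $e\in\mathbb R^n$,*

$$\mathcal W_t(e)\ge F(\zeta_t)+\tfrac\lambda2\|e\|^2\qquad\text{and}\qquad\mathcal W_{t+1}(d_{t+1})\le\tfrac92S_t.$$

*Proof.* Let $x=\zeta_t$. Fenchel's inequality gives $\lambda H^*(w_{t-1})\ge\langle w_{t-1},x\rangle-\lambda H(x/\lambda)$. Convexity of $f$ and $f(0)=0$ give $\lambda f(x/\lambda)\ge f(x)$. With (3), we obtain

$$\Psi_t\ge\Phi(x)-\lambda H(x/\lambda)\ge F(x)-\tfrac\tau{2\lambda}\|x\|^2.$$

Expanding (9),

$$Q(x,e)-\tfrac\tau{2\lambda}\|x\|^2=\tfrac{1+\lambda}2\|e\|^2-\tau\langle x,e\rangle\ge\tfrac\lambda2\|e\|^2-\tfrac{\tau^2}2\|x\|^2.$$

Since $\tau^2\le q$, Lemma 2 gives $\frac{\tau^2}2\|x\|^2\le F(x)$. This proves the lower bound.

For the upper bound, write $x,d,\xi$ for $\zeta_{t+1},d_{t+1},\xi_{t+1}$. We have $H^*\ge-H(0)=0$. Hence (3) and (2) give

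$$\begin{aligned}\Psi_{t+1}&\le H^*(w_t)-\Phi^*(w_t)=F(x)+H(x)-H(v_t)-\langle w_t,x-v_t\rangle\\&\le F(x)+\tfrac12\|d-e_t\|^2\le F(x)+\|d\|^2+\|e_t\|^2.\end{aligned}$$

Weak convexity of $F$, the bound $\|x\|\le\|\xi\|/q$ and (8) give

$$F(x)\le\langle\xi,x\rangle+\tfrac\sigma2\|x\|^2\le\tfrac3{2q}\|\xi\|^2,$$

$$Q(x,d)\le\tfrac32\|d\|^2+\Big(\tfrac{\tau^2}\lambda+\tfrac\tau2\Big)\|x\|^2\le\tfrac32\|d\|^2+\Big(1+\tfrac1{2q}\Big)\|\xi\|^2.$$

Since $\kappa\le\frac12$ and $\tau_*\le\min\{1,q\}$, we conclude that

$$\mathcal W_{t+1}(d)\le\tfrac{11}4\|d\|^2+\|e_t\|^2+\Big(1+\tfrac7{2q}\Big)\|\xi\|^2\le\tfrac92S_t.\qquad\square$$

**Theorem 6.** *Assume (A), (EB) and (7). Let $(\zeta_t)$ be generated by (NAPG) with $\alpha_t\to1$, for instance by NAPG$_\alpha$ with any real $\alpha$. Then, with $\eta=(\tau_*-\sigma_+)/20>0$,*

*(i) $F(\zeta_t)-F(\zeta^*)=\mathcal O\big((1+\eta)^{-t}\big)$;*

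*(ii) $\|\zeta_{t+1}-\zeta_t\|^2=\mathcal O\big((1+\eta)^{-t}\big)$.*

*Proof.* Lemmas 4 and 5 give

$$(1+\kappa/9)\,\mathcal W_{t+1}(d_{t+1})\le\mathcal W_t(\alpha_td_t).$$

We have $\mathcal W_t(e)-\mathcal W_t(0)=\frac{1+\lambda+\kappa}2\|e\|^2-\tau\langle\zeta_t,e\rangle$ and $\lambda+\kappa\le1$. Therefore

$$\mathcal W_t(\alpha_td_t)-\mathcal W_t(d_t)\le|\alpha_t^2-1|\,\|d_t\|^2+|\alpha_t-1|\,\|\zeta_t\|\|d_t\|.$$

By Lemmas 5 and 2, $\mathcal W_t(d_t)\ge\frac q2\|\zeta_t\|^2+\frac\lambda2\|d_t\|^2$. So the right side above is at most $\varepsilon_t\mathcal W_t(d_t)$ with $\varepsilon_t\to0$. For all large $t$,

$$\mathcal W_{t+1}(d_{t+1})\le\frac{1+\varepsilon_t}{1+\kappa/9}\,\mathcal W_t(d_t)\le\frac{\mathcal W_t(d_t)}{1+\kappa/10}.$$

Since $\eta=\kappa/10$, both claims follow from the lower bound in Lemma 5. □

**Remark 1.** The constant $1/20$ is not optimized. For example, if $\beta>\rho$, then $\sigma<0$ and strong convexity gives $\|\xi_{t+1}\|^2\ge2|\sigma|F(\zeta_{t+1})$. Inequality (4) alone then contracts $F(\zeta_t)+\frac12\|d_t\|^2$ by the factor $(1-\gamma\beta)/(1-\gamma\rho)$ whenever $|\alpha_t|\le1$. The dual estimate (5) is what handles $\beta\le\rho$.

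When $\rho\le\beta$, a local hypothesis is enough.

**Corollary 7.** *Assume (A) with $\rho\le\beta$. Suppose that $F(x)-F(\zeta^*)\ge c\|x-\zeta^*\|^2$ near $\zeta^*$, for some $c>0$. If $\alpha_t\le1$ and $\alpha_t\to1$, then the conclusions of Theorem 6 hold for some $\eta>0$.*

*Proof.* The function $F$ is convex, so local quadratic growth makes it coercive. By (4), $F(\zeta_t)+\frac12\|d_t\|^2$ is eventually nonincreasing. Hence the iterates lie in a closed ball $B$ centered at $0$, and adding the indicator of $B$ to $g$ does not change them. By convexity, $F\ge c'\|\cdot\|^2$ on $B$ for some $c'>0$. Every subgradient $\xi$ of the new objective at $x$ satisfies $\langle\xi,x\rangle\ge F(x)\ge c'\|x\|^2$. So (EB) holds for it, and (7) is automatic. □

## 3 Convergence of the iterates and of the gradient

The Ravine form of the method [2, 6] is

$$u_t=P_\gamma(v_t),\qquad v_{t+1}=u_t+\alpha_{t+1}(u_t-u_{t-1}).$$

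**Theorem 8.** *Under the hypotheses of Theorem 6, each of*

$$\|\zeta_t-\zeta^*\|^2,\quad\|v_t-\zeta^*\|^2,\quad\|G_\gamma(\zeta_t)\|^2,\quad\|G_\gamma(v_t)\|^2,\quad\operatorname{dist}^2(0,\partial F(\zeta_t))$$

*is $\mathcal O((1+\eta)^{-t})$. These bounds and those of Theorem 6 also hold for the Ravine method, with $u_t$ in place of $\zeta_t$.*

*Proof.* The first bound follows from Lemma 2, and the second from the boundedness of $(\alpha_t)$. The map $P_\gamma=(\partial\Phi)^{-1}\circ\nabla H$ is $(1-\sigma)^{-1}$-Lipschitz and fixes $\zeta^*$. So $G_\gamma$ is Lipschitz and vanishes at $\zeta^*$, which gives the next two bounds. The last one follows from $\|\xi_{t+1}\|\le\|\zeta_{t+1}-v_t\|$. Finally, setting $\zeta_{t+1}=u_t$ turns the Ravine method into (NAPG) from its second step on. □

## 4 Strongly convex sums

If $F$ is strongly convex, a small step size permits a larger excess $\rho-\beta$ than (7) does. The first case of the proof treats the iteration as a proximal point step with relative error, a viewpoint taken from [20].

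**Theorem 9.** *Assume (A) with $\rho>\beta$, and let $F$ be $\mu$-strongly convex with*

$$\mu>3\ell\min\{\rho-\beta,\,L-\beta\}.$$

*If $\alpha_t\le1$ and $\alpha_t\to1$, then $F(\zeta_t)-F(\zeta^*)$ and $\|\zeta_t-\zeta^*\|^2$ are $\mathcal O(\theta^t)$ for some $\theta\in(0,1)$.*

*Proof.* The hypothesis reads $q>3\ell\min\{\sigma,\ell\}$. Take $t$ so large that $|\alpha_t|\le1$, and write $d=d_{t+1}$ and $r=\zeta_{t+1}-v_t=d-e_t$. Then

$$2\langle r,d\rangle\ge\|d\|^2-\|d_t\|^2+\|r\|^2,\qquad F(\zeta_{t+1})\le\frac{\|\xi_{t+1}\|^2}{2q}\le\frac{\|r\|^2}{2q}.\tag{10}$$

It is enough to find $b,c>0$ such that $E_t=F(\zeta_t)+\frac b2\|d_t\|^2$ satisfies

$$E_{t+1}+c\big(\|r\|^2+\|d\|^2\big)\le E_t.\tag{11}$$

Indeed, by (10), $E_{t+1}$ is at most a constant multiple of $\|r\|^2+\|d\|^2$, so (11) is a contraction.

*Case 1: $\sigma\ge\ell/4$.* Here $q>3\ell^2/4$. Take $b=1-\ell/2$. Cocoercivity of $\nabla f$ means that $\nabla f-\frac\ell2\mathrm{Id}$ is $\frac\ell2$-Lipschitz, so $\|\xi_{t+1}+br\|\le\frac\ell2\|r\|$. Strong convexity gives

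$$F(\zeta_{t+1})-F(\zeta_t)\le\langle\xi_{t+1},d\rangle-\tfrac q2\|d\|^2\le-b\langle r,d\rangle+\tfrac\ell2\|r\|\|d\|-\tfrac q2\|d\|^2.$$

With (10),

$$E_{t+1}+\tfrac12\big(b\|r\|^2-\ell\|r\|\|d\|+q\|d\|^2\big)\le E_t.$$

Since $\ell^2<4bq$, this implies (11).

*Case 2: $\sigma<\ell/4$ and $\ell<1/2$.* Here $q(1-\ell)>\sigma\ell$, so we can choose $s$ with $\ell<s<q/(q+\sigma)$. Put $z=\zeta_{t+1}-sd$. Since $-r-\nabla f(v_t)\in\partial g(\zeta_{t+1})$,

$$g(z)\ge g(\zeta_{t+1})+s\langle r+\nabla f(v_t),d\rangle-\tfrac{\sigma s^2}2\|d\|^2.$$

Convexity and smoothness of $f$ give

$$f(z)\ge f(v_t)+\langle\nabla f(v_t),r-sd\rangle\ge f(\zeta_{t+1})-\tfrac\ell2\|r\|^2-s\langle\nabla f(v_t),d\rangle.$$

On the other hand, $F(z)\le(1-s)F(\zeta_{t+1})+sF(\zeta_t)-\frac{qs(1-s)}2\|d\|^2$. Combining these three inequalities with (10), and taking $b=1$, we get

$$E_{t+1}+\tfrac12\Big(1-\tfrac\ell s\Big)\|r\|^2+\tfrac12\big(q-(q+\sigma)s\big)\|d\|^2\le E_t.$$

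This implies (11).

*Case 3: $\sigma<\ell/4$ and $\ell\ge1/2$.* Here $\sigma<1/4$ and $q>\frac32\sigma>\sigma/\sqrt{1-\sigma}$, so Theorem 6 applies.

In each case, strong convexity converts the bound on the values into the bound on the iterates. □

## 5 Cycles and sharpness

Throughout this section we assume

$$\alpha_t\to1,\qquad\alpha_t>0\ \text{ for }t\ge2,\tag{12}$$

and we start at rest, that is, $\zeta_0=\zeta_1$. This covers the coefficients of FISTA [8] and $\alpha_t=\frac{t-1}{t+\alpha-1}$ with $\alpha>0$. After relabeling, it also covers NAPG$_\alpha$ started at rest at any index $t_0\ge1$ with $t_0>\alpha-1$.

Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [10] for the heavy-ball method with constant momentum. We use the same orbits. Since our momentum varies, we must also lead the iterates into the cycle.

Identify $\mathbb R^2$ with $\mathbb C$. For an integer $K\ge7$, put

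$$\omega=2\pi/K,\qquad p_k=e^{ik\omega},\qquad u=2-2\cos\omega,\qquad z_k=2p_k-p_{k-1}=p_{k+1}+up_k.$$

Let $\Pi$ be the polygon with vertices $p_k$, and let $N(p_k)$ be its normal cone at $p_k$. This cone is generated by $p_{k-1}+p_k$ and $p_k+p_{k+1}$, and it contains $p_k$ in its interior.

For each $\theta\in(0,1)$ we can choose $K\ge7$ such that

$$\theta\big(1-\sqrt\theta/3\big)\le u<\theta.\tag{13}$$

To see this, take the least $K\ge7$ with $\sqrt u=2\sin(\pi/K)<\sqrt\theta$. Since $\sin x/x$ decreases on $(0,\pi)$, we have $\sqrt u\ge6/K$ and $\sqrt u\ge(1-1/K)\sqrt\theta$. Hence $u\ge\theta(1-\sqrt\theta/6)^2$, which gives (13).

**Lemma 10.** *Assume (12) and let $\gamma=1$. Let $f:\mathbb R^2\to\mathbb R$ have a bounded continuous gradient. Let $g_0:\mathbb R^2\to\mathbb R$ be $\sigma$-weakly convex with $\sigma<1$, and suppose its subgradients at $x$ are $\mathcal O(1+\|x\|)$. Suppose that*

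$$z_k-\nabla f(z_k)-p_{k+1}\in\operatorname{int}\big(\partial g_0(p_{k+1})+N(p_{k+1})\big)\quad\text{for all }k.\tag{14}$$

*Then there are a finite convex function $h\ge0$ vanishing on $\Pi$, a starting point $\zeta_0=\zeta_1$ and an index $T$ such that (NAPG) for $(f,g_0+h)$ satisfies $\zeta_t=p_{t-T}$ for all $t\ge T$.*

*Proof.* Since $\sigma<1$, a sequence is generated by (NAPG) for $(f,g)$ exactly when

$$v_t-\nabla f(v_t)-\zeta_{t+1}\in\partial g(\zeta_{t+1})\quad\text{for all }t\ge1.\tag{15}$$

*Step 1: staying on the cycle.* By continuity, there is $\varepsilon>0$ such that (14) persists when $z_k$ is replaced by $p_k+a(p_k-p_{k-1})$ with $|a-1|\le\varepsilon$. The normal vectors needed in these inclusions have norm at most some $M$. Put $g_1=g_0+M\operatorname{dist}(\cdot,\Pi)$, so that

$$\partial g_1(p_k)=\partial g_0(p_k)+\{\nu\in N(p_k):\|\nu\|\le M\}.$$

Choose $T\ge5$ with $T\equiv1\pmod4$ and $|\alpha_t-1|\le\varepsilon$ for $t>T$. Set $\zeta_t=p_{t-T}$ for $t\ge T$. Then (15) holds for $t>T$ with $g=g_1$. It still holds after adding a finite convex $h_1\ge0$ that vanishes on $\Pi$, because $0\in\partial h_1(p_k)$.

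*Step 2: reaching the cycle.* Define $n_1=p_0$, $n_2=p_1$ and $n_{t+2}=-n_t$. Then $n_T=\zeta_T$ and $n_{T+1}=\zeta_{T+1}$. For large $R$, set $\zeta_t=R^{T-t}n_t$ for $1\le t<T$, and $\zeta_0=\zeta_1$.

For $2\le j\le T+1$, choose $s_j\in\partial g_1(\zeta_j)$ and put

$$y_j=v_{j-1}-\nabla f(v_{j-1})-\zeta_j-s_j.$$

It remains to find $h_1$ as in Step 1 with $y_j\in\partial h_1(\zeta_j)$ for all these $j$. As $R\to\infty$,

$$y_2=R^{T-1}(n_1+o(1)),\qquad y_j=\alpha_{j-1}R^{T-j+2}(n_j+o(1))\quad(3\le j\le T+1).\tag{16}$$

Define the affine functions

$$A_j(x)=\langle y_j,x-\tfrac12\zeta_j\rangle\quad(2\le j<T),\qquad A_j(x)=\langle y_j,x-\zeta_j\rangle\quad(j=T,T+1).$$

For large $R$, (12) and (16) have three consequences.

- If $j\in\{T,T+1\}$, then $y_j\in N(\zeta_j)$. So $A_j\le0$ on $\Pi$, and $A_j(\zeta_j)=0$.
- If $j<T$, then $A_j(\zeta_j)\ge\frac14\|y_j\|\|\zeta_j\|$; for $j=2$ this uses $\cos\omega>\frac12$. Hence $A_j<0$ on the ball of radius $\|\zeta_j\|/R$ about $0$. This ball contains $\Pi$ and every $\zeta_i$ with $i>j$.
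- If $2\le i<T$ and $j>i$, then $A_j(\zeta_i)\le A_i(\zeta_i)$. For $(i,j)\ne(2,3)$, this follows from $A_j(\zeta_i)\le2\|y_j\|\|\zeta_i\|$ and $\|y_j\|=o(\|y_i\|)$. For $(i,j)=(2,3)$, we have $A_3(\zeta_2)<0$ because $\langle n_3,n_2\rangle=-\cos\omega<0$.

Thus $h_1=\max\{0,A_2,\dots,A_{T+1}\}$ vanishes on $\Pi$ and equals $A_j$ at $\zeta_j$. Therefore $y_j\in\partial h_1(\zeta_j)$. Take $h=M\operatorname{dist}(\cdot,\Pi)+h_1$. □

The next theorem shows that (7) is sharp to leading order.

**Theorem 11.** *Let $\beta,L,\rho,\gamma$ satisfy the inequalities in (A), with $\rho>\beta$, and assume (12). If*

$$0<\mu\le(\rho-\beta)(1-\sqrt\sigma),$$

*then there are $f,g$ on $\mathbb R^2$ satisfying (A) and (EB), and a starting point $\zeta_0=\zeta_1$, for which the iterates of (NAPG) are eventually periodic and $\liminf_t\big(F(\zeta_t)-F(\zeta^*)\big)>0$.*

*Proof.* By Lemma 1, it suffices to build a normalized example with $q\le\sigma(1-\sqrt\sigma)$. Choose $K$ by (13) with $\theta=\sigma$. Then $u<\sigma$ and

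$$u\cos\omega=u(1-u/2)\ge\sigma(1-\sqrt\sigma/3)(1-\sigma/2)>\sigma(1-\sqrt\sigma)\ge q.$$

Let $\|\cdot\|_\Pi$ be the gauge of $\Pi$, so that $\|x\|_\Pi\ge\|x\|$. Take

$$f=0,\qquad g_0(x)=\tfrac{q+\sigma}2\|x\|_\Pi^2-\tfrac\sigma2\|x\|^2.$$

At a vertex $p$, the subdifferential of the gauge is $\{\nu\in N(p):\langle\nu,p\rangle=1\}$. Hence

$$\partial g_0(p)+N(p)=\{\nu\in N(p):\langle\nu,p\rangle\ge q+\sigma\}-\sigma p.$$

The vector in (14) is $up_k=\nu-\sigma p_{k+1}$, where

$$\nu=u(p_k+p_{k+1})+(\sigma-u)p_{k+1}.$$

This $\nu$ is interior to $N(p_{k+1})$, and $\langle\nu,p_{k+1}\rangle=u\cos\omega+\sigma>q+\sigma$. So (14) holds.

Let $h$ be given by Lemma 10, and let $F=g=g_0+h$. Then $g$ is $\sigma$-weakly convex, $F(0)=0$ and $F\ge\frac q2\|\cdot\|^2$. Euler's identity for the gauge, together with $h\ge h(0)$, gives

$$\langle\xi,x\rangle\ge(q+\sigma)\|x\|_\Pi^2-\sigma\|x\|^2\ge q\|x\|^2\quad\text{for all }\xi\in\partial F(x).$$

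So (EB) holds, while $F(\zeta_t)=q/2$ for all $t\ge T$. □

The objective just constructed is nonconvex. The last theorem gives strongly convex examples, and shows that Theorem 9 has the right order in all parameters.

**Theorem 12.** *Let $\beta,L,\rho,\gamma$ satisfy the inequalities in (A), with $\rho>\beta$ and $L>\beta$, and assume (12). If*

$$0<\mu\le\tfrac1{100}\,\ell\min\{\rho-\beta,\,L-\beta\},$$

*then the conclusion of Theorem 11 holds with a $\mu$-strongly convex $F$.*

*Proof.* Put $m=\min\{\sigma,\ell/8\}$ and $c=1-m/\ell\in[\frac78,1)$. The hypothesis gives $q\le0.08\,m\ell$. Choose $K$ by (13) with $\theta=m\ell/4$. Then

$$m\ell/5\le u\le m\ell/4\le\ell^2/32.\tag{17}$$

*Step 1: the smooth part.* Let $a=m+\frac{\ell u}2-iu\sin\omega\in\mathbb C$, and define

$$B(y)=\begin{cases}\frac m{2c}\|y\|^2,&\|y\|\le c,\\ m\|y\|-\frac{mc}2,&\|y\|>c,\end{cases}\qquad B_k(y)=\langle ap_k,y\rangle-c|a|+\tfrac{mc}2.$$

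Let $\varphi=\max\{B,B_0,\dots,B_{K-1}\}$ and

$$f(x)=\min_y\Big\{\varphi(y)+\tfrac\ell2\|x-y\|^2\Big\}.$$

Since $\varphi$ is convex and Lipschitz, its Moreau envelope $f$ is convex with a bounded $\ell$-Lipschitz gradient. Moreover (see [7]), if $s\in\partial\varphi(y)$, then

$$\nabla f(y+s/\ell)=s,\qquad f(y+s/\ell)=\varphi(y)+\|s\|^2/(2\ell).\tag{18}$$

For $\|y\|\le c$, the bound $|a|\ge m$ gives $B_k(y)\le m\|y\|-\frac{mc}2\le B(y)$. So $mx\in\partial\varphi(cx)$ whenever $\|x\|\le1$, and (18) gives

$$f(x)=\tfrac m2\|x\|^2\quad\text{for }\|x\|\le1.\tag{19}$$

*Step 2: $\nabla f(z_k)=ap_{k+1}$.* By rotational symmetry we may take $k=-1$. By (18), it suffices to show that $\varphi(y)=B_0(y)$ at

$$y=z_{-1}-a/\ell=c+\delta_1+i\delta_2,\qquad\delta_1=\tfrac{u(1-u)}2,\qquad\delta_2=\big(\tfrac1\ell-1\big)u\sin\omega.$$

By (17), $|\arg a|\le u\omega/m\le\omega/4$ and $|\arg y|\le2u\omega/\ell\le\omega/16$. The angle between $a$ and $y$ is therefore below $\omega/2$, so $B_0(y)\ge B_k(y)$ for all $k$.

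To compare with $B$, use $B\le\frac m{2c}\|\cdot\|^2$, $\sin^2\omega\le u$ and $|a|-\operatorname{Re}a\le u^3/(2m)$:

$$\begin{aligned}B_0(y)-B(y)&\ge\tfrac{\ell u}2\delta_1-u\delta_2\sin\omega-c(|a|-\operatorname{Re}a)-\tfrac m{2c}(\delta_1^2+\delta_2^2)\\&\ge\ell u^2\Big[\frac{1-u}4-\frac u{\ell^2}-\frac u{2m\ell}-\frac m{4\ell}-\frac{mu}{\ell^3}\Big]\\&\ge\ell u^2\Big[\frac{31}{128}-\frac1{32}-\frac18-\frac1{32}-\frac1{256}\Big]>0.\end{aligned}$$

*Step 3: the nonsmooth part.* Let

$$g_0(x)=\tfrac{q-m}2\|x\|^2+\tfrac m2\max\{\|x\|^2-1,0\}.$$

This function is $\sigma$-weakly convex because $m\le\sigma$. By (19) and convexity, $f\ge m/2$ outside the unit disc. Hence

$$f+g_0=\tfrac q2\|\cdot\|^2+\max\{f-\tfrac m2,0\},$$

which is $q$-strongly convex.

We have $(q-m)p_{k+1}\in\partial g_0(p_{k+1})$, and Step 2 gives

$$z_k-\nabla f(z_k)-p_{k+1}=(q-m)p_{k+1}+\big(u\cos\omega-\tfrac{\ell u}2-q\big)p_{k+1}.$$

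The last coefficient is at least $\frac{u(1-u)}2-q\ge\frac{31}{320}m\ell-0.08\,m\ell>0$. So (14) holds.

With $h$ from Lemma 10, the function $F=f+g_0+h$ is $q$-strongly convex with minimum value $F(0)=0$, and $F(\zeta_t)=q/2$ for all $t\ge T$. □

## 6 Conclusion

The condition $\beta>\rho$ of [6] is not necessary for the accelerated proximal gradient method. Under a global error bound with constant $\mu$ at the minimizer, and for the step sizes in (A), the method converges linearly whenever $\alpha_t\to1$ and $\rho-\beta<\mu\sqrt{1-\sigma}$. Planar cycles show that the right side cannot be multiplied by any constant larger than one. For strongly convex sums with $\rho>\beta$, the critical modulus has order $\ell\min\{\rho-\beta,L-\beta\}$.

We have not determined the exact threshold for a fixed $\sigma>0$, the best constant for strongly convex sums, or the optimal linear factor in Theorem 6.
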